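# A SHORT PROOF THAT NONCOMPACT MEAN-FIELD NETWORKS LEARN ROUGH MULTI-INDEX TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem exhibits an infinite-dimensional family of rough multi-index targets that stays at positive distance from every mean-field tanh model with fixed parameter bounds. Once input weights and biases are unbounded, entropy-regularized least squares learns the same family at rate $N^{-2s/(2s+m)}$. We give a short, elementary proof of the full statement, with the same estimator, temperature and range of parameters. The main step projects the noise onto piecewise quadratics evaluated at the sample. One component of the noise costs only the dimension of this space. The other acts linearly on the parameter measure, so it can be bounded one neuron at a time. The proof needs no VC theory, chaining, concentration inequality for suprema, or dyadic frequency decomposition.

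## 1 INTRODUCTION

Rates faster than $N^{-1/2}$ for infinite-dimensional models are usually derived from uniform deviation bounds for the squared loss. For a mean-field network this is laborious. The loss is quadratic in the parameter measure, so it involves products of neurons, and unbounded weights make those neurons arbitrarily steep. How much of this work is needed to bound the prediction risk?

We consider this question for the main theorem of *When Parameter Bounds Limit Learning* (Anonymous, Thm. 5.1), cited below as [PB]. That theorem separates compact from noncompact parameterizations in Gaussian multi-index regression. We keep its target family and its approximation scale, and replace the two technical parts of its proof.

- **Estimation reduces to one neuron.** After an orthogonal projection in $\mathbb R^N$, it suffices to bound one exponential moment for a single neuron. The required estimate comes from Taylor's formula.
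- **Representation reduces to one integral.** Averaging Fourier inversion over dilations in $[1,2]$ treats all frequencies together.
- **The conclusion is fully retained.** Every assertion of the theorem is proved, and no lemma of [PB] is assumed. The argument gives the sharper rate $N^{-(d+5)/(2d+5)}(\log N)^d$.

**Organization.** Sec. 2 fixes notation. Sec. 3 states an oracle inequality, and Sec. 4 states the theorem. Sec. 5 compares the proofs and credits earlier work. Appendices A and B contain the complete argument.

## 2 PROBLEM SETUP

**Gaussian multi-index regression.** Let $\gamma_D$ be the standard Gaussian law on $\mathbb R^D$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\gamma_d)$. The data are $N$ independent copies of
$$X\sim\gamma_d,\qquad Y=f^\star(X)+\xi,\qquad \xi\sim\mathcal N(0,\sigma_\xi^2)\ \text{ independent of }X.$$
A multi-index target has the form $f^\star=h(E^\top\cdot)$, where $E\in\mathbb R^{d\times m}$ is a *frame*, meaning $E^\top E=I_m$.

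If $h_\alpha$ are the normalized Hermite coefficients of $h$, then $\|h\|_{H^s(\gamma_D)}^2=\sum_\alpha(1+|\alpha|)^s h_\alpha^2$, where $|\alpha|$ is the total degree. For an integer $k$, the space $H^k(\gamma_D)$ coincides, up to equivalence of norms, with the space of functions having weak derivatives of order at most $k$ in $L^2(\gamma_D)$ (Bogachev, 1998).

**Networks and estimator.** Fix $A,\tau_w,\tau_b>0$. For $v=(w,b)\in\mathbb R^{d+1}$ put
$$\psi_v(x)=\tanh(w^\top x+b),\qquad q(v)=1+|v|^2 .$$
For a probability measure $\nu$ on $[-A,A]\times\mathbb R^{d+1}$ put
$$f_\nu=\int a\,\psi_v\,d\nu(a,v),\qquad K(\nu)=\mathrm{KL}(\nu\|\nu_0),$$
where $\nu_0=\mathrm{Unif}[-A,A]\otimes\mathcal N(0,\tau_w^2I_d)\otimes\mathcal N(0,\tau_b^2)$. The estimator is $\widehat f_N=f_{\widehat\nu}$, with
$$\widehat\nu=\arg\min_\nu\Big\{\frac1N\sum_{i=1}^N(Y_i-f_\nu(X_i))^2+\lambda K(\nu)\Big\},\qquad \lambda=\min\{\tfrac12,N^{-\beta_d}\},\qquad \beta_d=\frac{d+5}{2d+5}.$$
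The minimizer exists, is unique and depends continuously on the data. Indeed, $K$ is strictly convex with weakly compact sublevel sets, and the empirical risk is convex in $\nu$ and jointly continuous.

The compact class $\mathcal F_{\rm c}(R_{\rm c},B_{\rm c})$ consists of the $f_\nu$ with $\nu$ supported on $\{|w|\le R_{\rm c},\ |b|\le B_{\rm c}\}$.

**Conventions.** Constants $C$ may change from line to line. They never depend on $N$, the neuron $v$, the frame, or the choice of target within the family. We use the convexity of $K$ and the Gibbs variational inequality
$$\int F\,d\nu\le K(\nu)+\log\int e^F d\nu_0\qquad(F\ge0\text{ measurable}).\tag{1}$$

## 3 PREDICTION GUARANTEES BY PROJECTING THE NOISE

The statistical part of the proof does not use the multi-index structure.

**Proposition 3.1** (Oracle inequality). *There is $C=C(d,A,\sigma_\xi,\tau_w,\tau_b)$ with the following property. For every continuous $f^\star$ with $|f^\star|\le A$, every deterministic $\mu$ with $K(\mu)<\infty$, and every $N\ge2$,*
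$$\mathbb E\|\widehat f_N-f^\star\|_2^2\le 6\big\{\|f_\mu-f^\star\|_2^2+\lambda K(\mu)\big\}+C\lambda(\log N)^d .$$

*Proof idea.* Ignore logarithms. Let $V\subset\mathbb R^N$ be the space of sample values of piecewise quadratics on a grid of mesh $\eta$. The component of the noise in $V$ costs $\dim V/N\approx\eta^{-d}/N$. The orthogonal component sees only the Taylor remainder of a neuron, so its correlation with $\psi_v$ is at most about $q(v)\sqrt{\eta^5/N}$. By (1), the penalty charges this neuron a multiple of $\lambda q(v)$. At $\eta=N^{-1/(2d+5)}$, both $\eta^{-d}/N$ and $\sqrt{\eta^5/N}$ equal $N^{-\beta_d}$. Appendix A gives the proof. □

> **Takeaway: Why one neuron suffices.** The squared error absorbs the projected noise. What remains is linear in $\nu$, and is therefore bounded by its supremum over point masses.

## 4 LEARNING ROUGH TARGETS WITHOUT PARAMETER BOUNDS

Fix $2\le m<d$, constants $L,M,B_0>0$, and $s$ with
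$$s>m/2,\qquad 2sd<m(d+5).\tag{2}$$
Let $r_+$ be any integer such that $r_+>(m+5)/2$ and $r_+\ge s+1$. The value $2\lceil s\rceil+1$ used in [PB] is one such choice.

**Theorem 4.1** (Thm. 5.1 of [PB]). *There is a compact set $\mathcal G\subset L^2(\gamma_m)$, not depending on $N,E,R_{\rm c},B_{\rm c}$, with the following properties.*

*(i) Every $h\in\mathcal G$ is supported in $[-B_0,B_0]^m$ and satisfies $\|h\|_{H^s(\gamma_m)}\le L$, $\|h\|_\infty\le M$ and $h\notin H^{r_+}(\gamma_m)$.*

*(ii) For every $k$, $\mathcal G$ contains a nondegenerate $k$-dimensional affine box. No member is additive in any orthonormal coordinates, and every $h(E^\top\cdot)$ with $h\in\mathcal G$ has intrinsic dimension $m$.*

*(iii) For all $R_{\rm c},B_{\rm c}\in(0,\infty)$,*
$$\inf_{h\in\mathcal G,\ E^\top E=I_m}\ \inf_{f\in\mathcal F_{\rm c}(R_{\rm c},B_{\rm c})}\|f-h(E^\top\cdot)\|_2^2>0 .$$

*(iv) There are $C,C'$ such that, for all $N\ge2$,*
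$$\sup_{h\in\mathcal G,\ E^\top E=I_m}\mathbb E_{h,E}\|\widehat f_N-h(E^\top\cdot)\|_2^2\le CN^{-\beta_d}(\log N)^d\le C'N^{-2s/(2s+m)} .$$

*Proof idea.* As in [PB], the family is one singular function plus a small Sobolev ball. A compact class lies in a closed Sobolev ball, which gives (iii). A Fourier calculation writes each member as a tanh mixture with bounded second moment. Smoothing this mixture gives a comparator with error $O(N^{-2})$ and entropy $O(\log N)$, to which Prop. 3.1 applies. Appendix B gives the proof. □

**A concrete regime.** For $(m,s,d)=(2,3/2,3)$ one may take $r_+=4$. The construction then gives $\mathcal G\subset H^3(\gamma_2)\setminus H^4(\gamma_2)$, and the risk is $O(N^{-8/11}(\log N)^3)$, hence $O(N^{-3/5})$.

> **Takeaway: What the family must provide.** Separation needs a missing derivative. Learning needs a tanh representation with small mass and bounded second moment.

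## 5 DISCUSSION AND LIMITATIONS

**What is simplified.** The argument in [PB] is the only earlier proof of the theorem known to us. Its reproducing-kernel constructions mainly serve its feature-learning results, so we do not count their omission as a simplification. The substantive changes are these.

| Step | Proof in [PB] | Present proof |
|---|---|---|
| Approximating a neuron | Gaussian projection, its sup-norm and kernel stability, and three ranges of weight size (Lems. D.2, D.3) | One Taylor remainder for all weights (Lem. A.1) |
| Remainder term | Uniform covering numbers for three product classes, a VC-type maximal inequality, and Bousquet's inequality (Lems. D.4, D.5) | One exponential moment, summed over a parameter grid (Lem. A.2) |
| Finite-dimensional term | Clipped noise and Bernstein's inequality on a net of functions (Lems. D.6, D.7) | Completing a square (Lem. A.3), with textbook symmetrization and contraction |
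| Representation | Dyadic bands, polar coordinates, angular estimates, and separate low and high frequencies (Lems. C.2, C.4) | One average over dilations (Lem. B.1) |

The logarithmic factor also improves, from the power $3d/2+2$ in Prop. D.23 of [PB] to the power $d$.

**Relation to prior work on the theorem.** The statement and the design of the rough family are due to [PB]. So are the use of entropy to control second moments, the choice of piecewise quadratics with error $\eta^{5/2}q(v)$, and the smoothed comparator. Our weighted Plancherel estimate and our arguments for (ii) and (iii) are shortened variants of arguments there. Shang et al. (2026) study the related model with bounded parameters.

**Relation to prior work on the method.** Splitting the noise by a projection in sample space comes from the Lasso analysis of Dalalyan et al. (2017). Ortelli & van de Geer (2021) use such projections for higher-order total variation. Offset processes and their symmetrization are taken from Liang et al. (2015). The contraction argument with an additive term follows Meir & Zhang (2003). Linearizing so that a supremum over mixtures is reached at a vertex appears in Lecué & Rigollet (2014). Lem. B.1 is an instance of ridgelet reconstruction (Murata, 1996; Candès, 1999; Sonoda & Murata, 2017). Our contribution is to combine these devices, with the single Taylor estimate of Lem. A.1, into a direct proof.

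The exponent $\beta_d$ corresponds to the metric entropy of mixtures of squared ReLUs (Siegel & Xu, 2024), and the squared ReLU is the kernel in our Taylor remainder. Yang & Zhou (2024) obtain the analogous exponent $(d+3)/(2d+3)$ for ReLU networks on a ball through localized complexities. Neither result is used here.

**Limitations.** Like the original theorem, Thm. 4.1 concerns the expected risk of the exact regularized minimizer in fixed dimension. We do not reprove the separate results of [PB] on compact-model rates, high-probability feature learning, or convergence of Langevin dynamics to this minimizer.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A PREDICTION THEORY FOR THE NONCOMPACT MODEL

The error in Prop. 3.1 never exceeds $4A^2$. We may therefore assume that $N$ exceeds a constant depending on $d$, and in particular that $\lambda=N^{-\beta_d}$. Put
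$$\ell=\log N,\qquad \eta=N^{-1/(2d+5)}\ell^{-1/2},\qquad T=\sqrt{N/\eta^5}=\ell^{5/4}/\lambda\ge1 .$$
Partition the box $[-\sqrt{2\ell},\sqrt{2\ell}]^d$ into at most $C(\sqrt\ell/\eta)^d=CN\lambda\ell^d$ cubes of diameter at most $\eta$.

### A.1 The Taylor remainder of a neuron

On each cube, let $\rho_v$ be $\psi_v$ minus its second-order Taylor polynomial at the center. Outside the box, set $\rho_v=0$.

**Lemma A.1** (Remainder bounds). *For every $v$, $\|\rho_v\|_\infty\le C\eta^2q(v)$ and $\|\rho_v\|_2^2\le C\eta^5q(v)^2$.*

*Proof.* If $w=0$, then $\rho_v=0$. Otherwise $w^\top x+b$ varies by at most $\eta|w|$ on a cube, and the integral form of the remainder gives
$$|\rho_v(x)|\le\frac{\eta^2|w|^2}{2}\int_{\mathbb R}|\tanh'''(t)|\,\mathbf 1\{|w^\top x+b-t|\le\eta|w|\}\,dt .$$
Since $\tanh'''$ is integrable, the first bound follows. The variable $w^\top X/|w|$ is standard normal, so for each $t$ the indicator has expectation at most $\eta$. Hence $\mathbb E|\rho_v(X)|\le C\eta^3q(v)$. Finally, $\|\rho_v\|_2^2\le\|\rho_v\|_\infty\,\mathbb E|\rho_v(X)|$. □

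### A.2 Projecting the noise

Identify a function with its vector of values at $X_1,\dots,X_N$. Equip $\mathbb R^N$ with the inner product $\langle u,u'\rangle_N=N^{-1}\sum_iu_iu_i'$ and its norm $\|\cdot\|_N$.

Let $V\subset\mathbb R^N$ be the subspace given by functions that are polynomials of degree at most two on each cube and arbitrary outside the box. Let $\Pi$ be the orthogonal projection onto $V$. It is a Borel function of the inputs alone. By construction, $\psi_v-\rho_v\in V$ for every $v$.

Let $\zeta_1,\dots,\zeta_N$ be i.i.d. standard Gaussian variables or i.i.d. uniform signs, independent of the inputs. An input falls outside the box with probability at most $2d/N$, so
$$\mathbb E\|\Pi\zeta\|_N^2=\frac{\mathbb E\dim V}{N}\le\frac{CN\lambda\ell^d+2d}{N}\le C\lambda\ell^d.\tag{3}$$
The correlation of the remaining noise with a neuron is
$$Z_v:=\langle(I-\Pi)\zeta,\psi_v\rangle_N=\langle\zeta,(I-\Pi)\rho_v\rangle_N .$$

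**Lemma A.2** (The penalty dominates every neuron). *For each fixed $\delta>0$,*
$$\mathbb E\sup_{v\in\mathbb R^{d+1}}\big(|Z_v|-\delta\lambda q(v)\big)_+\le C_\delta/N .$$

*Proof.* Fix $v$ and put $U_i=\rho_v(X_i)^2/(2N\eta^5q(v)^2)$. These variables are independent. By Lem. A.1, $U_i\le C/(N\eta)\le1$ and $\mathbb EU_i\le C/N$.

Condition on the inputs and use $\mathbb Ee^{t\zeta_i}\le e^{t^2/2}$. Since $I-\Pi$ is a contraction, and $e^u\le1+2u$ on $[0,1]$,
$$\mathbb E\,e^{\pm TZ_v/q(v)}\le\mathbb E\exp\Big(\frac{T^2\|\rho_v\|_N^2}{2Nq(v)^2}\Big)=\prod_{i=1}^N\mathbb Ee^{U_i}\le(1+C/N)^N\le e^C.$$
The inequality $u_+\le e^u$, together with $T\ge1$ and $T\lambda=\ell^{5/4}$, now gives
$$\mathbb E\big(|Z_v|-\delta\lambda q(v)\big)_+\le Cq(v)\,e^{-\delta\ell^{5/4}} .$$
Sum this over the grid $\Lambda=\{v\in N^{-1}\mathbb Z^{d+1}:|v|\le N\}$. The expected maximum over $\Lambda$ is at most $CN^{2d+4}e^{-\delta\ell^{5/4}}\le C_\delta/N$.

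If $|v|\le N$, round its coordinates toward zero to obtain $v'\in\Lambda$. Then $q(v')\le q(v)$. Since $\tanh$ is 1-Lipschitz,
$$|Z_v-Z_{v'}|\le\frac{\sqrt{d+1}}{N}\,\|\zeta\|_N\Big(1+\frac1N\sum_i|X_i|^2\Big)^{1/2}.$$
If $|v|>N$, then $\lambda q(v)\ge N$, so
$$|Z_v|-\delta\lambda q(v)\le\|\zeta\|_N-\delta N\le\frac{\|\zeta\|_N^2}{4\delta N}.$$
The last two bounds do not depend on $v$, and each has expectation at most $C_\delta/N$. □

### A.3 From neurons to measures

Write $g_\nu=f_\nu-f^\star$, so that $|g_\nu|\le2A$, and put
$$\Delta(\nu)=\|g_\nu\|_N^2+\lambda K(\nu).$$
Suprema over $\nu$ range over $\{K<\infty\}$. They are measurable, being suprema of continuous functions of the inputs and multipliers.

**Lemma A.3** (Offset bound). *For each fixed $B\ge0$ and either law of $\zeta$,*
$$\mathbb E\sup_\nu\big\{B\langle\zeta,g_\nu\rangle_N-\Delta(\nu)\big\}\le C_B\lambda\ell^d .$$

*Proof.* The case $B=0$ is trivial. Let $c=1/(4\max\{\tau_w^2,\tau_b^2\})$. Then $\int e^{cq}d\nu_0<\infty$, so (1) gives $K(\nu)\ge c\int q\,d\nu-C$. Completing the square gives
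$$B\langle\Pi\zeta,g_\nu\rangle_N-\|g_\nu\|_N^2\le\tfrac14B^2\|\Pi\zeta\|_N^2 .$$
Also, $\langle(I-\Pi)\zeta,f_\nu\rangle_N=\int aZ_v\,d\nu$. Therefore the supremum in the lemma is at most
$$\tfrac14B^2\|\Pi\zeta\|_N^2+\sup_v\big\{AB|Z_v|-c\lambda q(v)\big\}-B\langle(I-\Pi)\zeta,f^\star\rangle_N+C\lambda .$$
Apply (3) to the first term and Lem. A.2, with $\delta=c/(AB)$, to the second. The third has mean zero. □

### A.4 Proof of Prop. 3.1

*Empirical error.* Put $W=\Delta(\mu)-2\langle\xi,g_\mu\rangle_N$, so that $\mathbb EW=\|g_\mu\|_2^2+\lambda K(\mu)$. Optimality of $\widehat\nu$ says that $\Delta(\widehat\nu)\le W+2\langle\xi,g_{\widehat\nu}\rangle_N$. Equivalently,
$$\Delta(\widehat\nu)\le2W+\big\{4\langle\xi,g_{\widehat\nu}\rangle_N-\Delta(\widehat\nu)\big\}.$$
Lem. A.3 with Gaussian multipliers and $B=4\sigma_\xi$ yields
$$\mathbb E\Delta(\widehat\nu)\le2\big\{\|g_\mu\|_2^2+\lambda K(\mu)\big\}+C\lambda\ell^d.\tag{4}$$

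*Population error.* Since $K\ge0$,
$$\|g_{\widehat\nu}\|_2^2\le3\Delta(\widehat\nu)+D,\qquad D:=\sup_\nu\big\{\|g_\nu\|_2^2-3\|g_\nu\|_N^2-2\lambda K(\nu)\big\}.\tag{5}$$
Let $(X_i')$ be an independent copy of the inputs, and define $\Delta'$ from it. Jensen's inequality gives
$$\mathbb ED\le\mathbb E\sup_\nu\Big\{\frac2N\sum_i\big(g_\nu(X_i')^2-g_\nu(X_i)^2\big)-\Delta'(\nu)-\Delta(\nu)\Big\}.$$
Exchanging $X_i$ with $X_i'$ preserves the joint law and the sum $\Delta+\Delta'$. We may thus multiply the $i$th difference by an independent uniform sign $\varepsilon_i$. Splitting the supremum gives
$$\mathbb ED\le2\,\mathbb E\sup_\nu\big\{2\langle\varepsilon,g_\nu^2\rangle_N-\Delta(\nu)\big\}.$$

We remove the squares one at a time. Condition on everything except $\varepsilon_i$. Put $u_\nu=g_\nu(X_i)$, and let $F(\nu)$ collect the terms not involving $\varepsilon_i$. Since $|u_\nu|\le2A$,
$$\begin{aligned}
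\mathbb E_{\varepsilon_i}\sup_\nu\{F(\nu)+\tfrac2N\varepsilon_iu_\nu^2\}
&=\tfrac12\sup_{\nu,\nu'}\{F(\nu)+F(\nu')+\tfrac2N(u_\nu^2-u_{\nu'}^2)\}\\
&\le\tfrac12\sup_{\nu,\nu'}\{F(\nu)+F(\nu')+\tfrac{8A}N|u_\nu-u_{\nu'}|\}\\
&=\mathbb E_{\varepsilon_i}\sup_\nu\{F(\nu)+\tfrac{8A}N\varepsilon_iu_\nu\}.
\end{aligned}$$
The last equality uses the symmetry between $\nu$ and $\nu'$. After $N$ such steps, Lem. A.3 with sign multipliers and $B=8A$ gives $\mathbb ED\le C\lambda\ell^d$. Combining this with (4) and (5) proves the proposition. □

## B THE ROUGH FAMILY AND ITS APPROXIMATION

### B.1 Ridge representation by averaging dilations

Write $\langle w\rangle=(1+|w|^2)^{1/2}$. For a real, integrable, compactly supported $h$ on $\mathbb R^m$, let $\widehat h(\omega)=(2\pi)^{-m}\int h(z)e^{-i\omega^\top z}dz$. Define a seminorm $[h]$ by
$$S_h(w)^2=\sum_{|\alpha|\le3}\int_1^2|(\partial^\alpha\widehat h)(tw)|^2dt,\qquad [h]=\int_{\mathbb R^m}\langle w\rangle^{5/2}S_h(w)\,dw .$$

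**Lemma B.1** (Representation with finite second moment). *If $[h]<\infty$, there is a real function $\Phi_h$ on $\mathbb R^m\times\mathbb R$ such that, for almost every $z$,*
$$h(z)=\iint\Phi_h(w,b)\tanh(w^\top z-b)\,db\,dw,\qquad \iint(1+|w|^2+b^2)|\Phi_h|\,db\,dw\le C_m[h].$$

*Proof.* Let $\kappa(t)=\int e^{-ity}\operatorname{sech}^2y\,dy=\pi t/\sinh(\pi t/2)$, which is smooth and positive. Fix a nonnegative $\varphi\in C_c^\infty((1,2))$ with integral one. Define the Schwartz function
$$p_w(b)=\int\frac{\varphi(t)\,t^m}{\kappa(t)}\,\widehat h(tw)\,e^{itb}\,dt .$$

Each $t$-derivative of $\widehat h(tw)$ produces a factor of size at most $C|w|$. Plancherel's theorem therefore gives $\|b^jp_w'\|_{L^2(db)}\le C\langle w\rangle^jS_h(w)$ for $j=0,3$. Put $u=|b|/\langle w\rangle$. By Cauchy–Schwarz,
$$\int(\langle w\rangle^2+b^2)|p_w'|\,db\le\langle w\rangle^2\Big\|\frac{1+u^2}{1+u^3}\Big\|_{L^2(db)}\big\|(1+u^3)p_w'\big\|_{L^2(db)}\le C\langle w\rangle^{5/2}S_h(w).$$
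This proves the moment bound for $\Phi_h(w,b)=\operatorname{Re}p_w'(b)$.

Integration by parts and the definition of $\kappa$ give
$$\int p_w'(b)\tanh(y-b)\,db=\int p_w(b)\operatorname{sech}^2(y-b)\,db=\int\varphi(t)\,t^m\,\widehat h(tw)\,e^{ity}\,dt .$$
Set $y=w^\top z$ and integrate in $w$. Fubini's theorem applies because
$$\|\widehat h\|_{L^1}=\iint\varphi(t)t^m|\widehat h(tw)|\,dt\,dw\le C[h].$$
For each $t$, Fourier inversion gives $\int t^m\widehat h(tw)e^{itw^\top z}dw=h(z)$. Taking real parts completes the proof. □

### B.2 Construction of the family

Write $r=r_+$, and note that $r>(m+5)/2\ge7/2$. Choose $\chi\in C_c^\infty((-B_0,B_0))$ equal to one near zero. Following [PB], set
$$h_0(z)=\operatorname{sgn}(z_1)\,z_1^{r-1}\prod_{j=1}^m\chi(z_j),\qquad \mathcal V=\big\{g:\operatorname{supp}g\subset[-B_0,B_0]^m,\ \|g\|_{H^r(\gamma_m)}\le1\big\}.$$
The weak derivatives of $h_0$ up to order $r-1$ are bounded, while $\partial_1^{r-1}h_0$ jumps across $z_1=0$. Hence $h_0\in H^{r-1}(\gamma_m)\setminus H^r(\gamma_m)$.

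*The center has $[h_0]<\infty$.* Each $z^\alpha h_0$ is a product of compactly supported univariate functions whose $r$th derivatives are finite measures. Thus $|\partial^\alpha\widehat h_0(\omega)|\le C\prod_j\langle\omega_j\rangle^{-r}$. Since $\langle w\rangle\le\prod_j\langle w_j\rangle$,
$$[h_0]\le C\Big(\int_{\mathbb R}\langle u\rangle^{5/2-r}du\Big)^m<\infty .$$

*The seminorm is bounded on $\mathcal V$.* The Gaussian density is bounded below on the support box. So the functions $z^\alpha g$, for $g\in\mathcal V$ and $|\alpha|\le3$, are bounded in $W^{r,2}(\mathbb R^m)$. Plancherel's theorem gives $\int\langle w\rangle^{2r}S_g(w)^2dw\le C$, and then Cauchy–Schwarz gives
$$[g]^2\le C\int_{\mathbb R^m}\langle w\rangle^{5-2r}dw<\infty .$$

Define
$$\mathcal G=\epsilon_0(h_0+\mathcal V).$$
By Lem. B.1, we can fix $\epsilon_0>0$ so small that every $h\in\mathcal G$ satisfies
$$\|h\|_{H^{r-1}(\gamma_m)}\le L,\qquad \iint(1+|w|^2+b^2)|\Phi_h|\,db\,dw\le\min\{M,A/2\}.\tag{6}$$
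We identify each $h$ with the continuous function given by its tanh integral.

### B.3 Proof of Thm. 4.1

**Compactness and (i).** A closed ball of $H^r(\gamma_D)$ is closed in $L^2(\gamma_D)$, by Fatou's lemma for the Hermite coefficients. Its Hermite tails are uniformly small, so it is compact. The support condition is also closed. Hence $\mathcal V$ and $\mathcal G$ are compact.

The norm bounds in (i) follow from (6), $s\le r-1$ and $|\tanh|\le1$. No member of $\mathcal G$ lies in $H^r$, because $\mathcal V\subset H^r$ and $h_0\notin H^r$. In particular, no member is zero.

**(ii).** Take linearly independent $g_1,\dots,g_k\in\mathcal V$. Then $\mathcal G$ contains the box $\{\epsilon_0(h_0+\sum_jt_jg_j):|t_j|\le1/k\}$.

If $h$ were additive in an orthonormal basis $u_1,\dots,u_m$, then for every $t$,
$$h(z)=h(z+tu_1)+h(z+tu_2)-h(z+tu_1+tu_2).$$
If $h(E^\top x)$ were a function of $F^\top x$ with $\operatorname{rank}F<m$, there would be $u\ne0$ with $F^\top Eu=0$. Then $h(z)=h(z+tu)$ for every $t$.

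By continuity, either identity holds for all $z$ once it holds for almost all $z$. Since $h$ has compact support, letting $t\to\infty$ gives $h=0$, a contradiction.

**(iii).** Both $\gamma_d$ and $\mathcal F_{\rm c}=\mathcal F_{\rm c}(R_{\rm c},B_{\rm c})$ are rotation invariant, so we may take $E^\top x=(x_1,\dots,x_m)$. Regarding a function of these coordinates as a function on $\mathbb R^d$ preserves its Hermite norms.

Every $f\in\mathcal F_{\rm c}$ satisfies $|\partial^\alpha f|\le AR_{\rm c}^{|\alpha|}\|\tanh^{(|\alpha|)}\|_\infty$. Hence all differences $f-\epsilon_0g$, with $f\in\mathcal F_{\rm c}$ and $g\in\mathcal V$, lie in one closed ball $\mathbb B$ of $H^r(\gamma_d)$. This ball is closed in $L^2(\gamma_d)$ and does not contain $\epsilon_0h_0$. Therefore
$$\|f-\epsilon_0(h_0+g)\|_2\ge\operatorname{dist}_{L^2(\gamma_d)}(\epsilon_0h_0,\mathbb B)>0 .$$

**(iv).** Fix $h$ and $E$, and let $f^\star=h(E^\top\cdot)$. By (6), $|f^\star|\le A/2$ and $2|\Phi_h|/A$ is a subprobability density. Draw $(w,b)$ from it and set
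$$\bar a=\tfrac A2\operatorname{sgn}\Phi_h(w,b),\qquad \bar v=(Ew,-b).$$
With the remaining probability, set $(\bar a,\bar v)=(0,0)$. Then $\mathbb E[\bar a\psi_{\bar v}]=f^\star$ and $\mathbb E|\bar v|^2\le1$.

Draw $(a_0,v_0)\sim\nu_0$ independently, and let $\mu$ be the law of
$$(\bar a+a_0/2,\ \bar v+v_0/N).$$
The first coordinate lies in $[-A,A]$. Since $a_0$ is centered and independent of the other variables, $f_\mu=\mathbb E[\bar a\psi_{\bar v+v_0/N}]$. The bound $\|\psi_v-\psi_{v'}\|_2\le|v-v'|$ then gives $\|f_\mu-f^\star\|_2\le C/N$.

Given $(\bar a,\bar v)$, the first coordinate is uniform on an interval of length $A$. The second is an independent Gaussian with mean $\bar v$ and $N^{-2}$ times the prior covariance. Convexity of $K$ and the formula for Gaussian relative entropy give
$$K(\mu)\le\log2+\frac{\mathbb E|\bar v|^2}{2\min\{\tau_w^2,\tau_b^2\}}+(d+1)\log N\le C\log N .$$

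Prop. 3.1 now yields, uniformly in $h$ and $E$,
$$\mathbb E\|\widehat f_N-f^\star\|_2^2\le CN^{-\beta_d}(\log N)^d .$$
The second condition in (2) is equivalent to $2s/(2s+m)<\beta_d$. The right-hand side is therefore at most $C'N^{-2s/(2s+m)}$ for all $N\ge2$. □
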